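\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amssymb}
\usepackage{cite}

\newcommand{\R}{{\mathbb R}}
\newcommand{\XX}{{\mathcal X}}
\newcommand{\UU}{{\mathcal U}}
\newcommand{\GG}{{\mathcal G}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\Lip}{\underline{\mathrm{Lip}}}
\newcommand{\wn}[2]{\langle #1 \rangle_{#2}}

\newtheorem{thm1}{\bf Theorem}
\newtheorem{prop1}{\bf Proposition}
\newtheorem{lem1}{\bf Lemma}
\newtheorem{asm1}{\bf Assumption}
\newtheorem{defn1}{\bf Definition}
\newtheorem{rem1}{\bf Remark}

\newenvironment{defn}{\begin{defn1}}{\hfill$\Diamond$\end{defn1}}
\newenvironment{asm}{\begin{asm1}}{\hfill$\Diamond$\end{asm1}}
\newenvironment{rem}{\begin{rem1}}{\hfill$\Diamond$\end{rem1}}
\newenvironment{lem}{\begin{lem1}}{\hfill$\Diamond$\end{lem1}}
\newenvironment{thm}{\begin{thm1}}{\hfill$\Diamond$\end{thm1}}
\newenvironment{prop}{\begin{prop1}}{\hfill$\Diamond$\end{prop1}}

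\begin{document}

\title{Resilient State Estimation without Dwell Time for Uniformly Observable Nonlinear Systems with Redundant Sensors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies state estimation for continuous-time nonlinear systems that evolve in a known compact set while an adversary moves among the sensors arbitrarily fast.
The estimator of Kim et al.\ tolerates $q$ attacked sensors if each output has a uniformly observable decomposition, the system is $2q$-redundant observable, and the other sensors have been clean for a dwell time.
For the same systems, we remove the dwell time: it suffices that the number of attacked sensors, averaged over each window of length $T$, be at most some $\rho<q+1/2$.
An estimator of finite size, exponential in the state dimension, then converges exponentially up to an error proportional to the noise bound.
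If the compact set is invariant under some input, we also determine the minimax noise gain over $t\ge T$ up to constant factors, uniformly in $T\le1$ and $\rho$, and show that the threshold cannot be raised without more redundancy.
Finally, the decomposition is not needed if the system remains observable and infinitesimally observable, for all inputs and on all intervals, after the loss of any $2q$ sensors.
This last result requires either that at most $q$ sensors be attacked at each instant, or that the system be analytic and the compact set semialgebraic.
\end{abstract}

\section{Introduction}

Control systems increasingly receive their measurements over shared networks, where an intruder can replace sensor readings by values of its own choice.
Redundant sensing is a basic defense.
When only a few readings can be altered, the others may still determine the state, and the task of recovering it is called resilient state estimation.

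For linear systems with a fixed set of attacked sensors, the limits of this defense are well understood \cite{Pasqualetti13,Fawzi14,Chong15,Shoukry16}.
The state can be reconstructed despite $q$ attacked sensors exactly when observability survives the removal of any $2q$ sensors.
Attacks that change location have been studied as well.
Chang {\it et al.} \cite{Chang18} count the corrupted entries in a whole window of data.
For noise-free discrete-time linear systems with distinct positive eigenvalues, they show that the condition for fixed attacks also covers moving ones if the window is long enough.
Li {\it et al.} \cite{Li23} treat moving attacks and bounded noise, again for linear systems and under a condition on the eigenvalues.

For continuous-time nonlinear systems, Kim {\it et al.} \cite{Kim19} attach a high gain observer to each of the $p$ outputs and switch among subsets of the resulting partial estimates.
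Their main result \cite[Theorem 2]{Kim19} assumes a uniformly observable decomposition for each output, $2q$-redundant observability, and a dwell time: at every instant, $p-q$ sensors must have been clean for long enough that their observers have recovered.
Later work has lowered the cost of the subset search \cite{Kim23} and has handled other classes of systems, or sampled outputs, with banks of observers \cite{Yang20,Chong20,Gootzen26}, for a fixed attacked set.
In discrete time, corruption with changing support is addressed in \cite{Hu18} for special nonlinear systems that reduce to a linear decoding problem, and in \cite{Bako24} by proximal observers.
These results leave open whether redundant observability protects a nonlinear system from an adversary who never leaves any sensor alone for an interval of time.

In this paper, we show that it does.
For the systems of \cite{Kim19}, we obtain an error bound of the same form as theirs, assuming about the attack only that the {\em time average} of the number of attacked sensors over each window of length $T$ is at most $\rho<q+1/2$ (Theorem \ref{thm:estimation}).
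The attacked times may form arbitrary measurable sets, and all sensors may be corrupted at once for part of each window.
The noise gain is bounded by a multiple of an index $\Gamma(T,2\rho)$, which is found from finitely many injectivity and rank conditions.
If the state set is invariant under some input, no causal estimator improves on this gain over $t\ge T$ by more than a factor that depends only on the system (Theorem \ref{thm:minimax}).
The threshold is then sharp, and moving $q$ attacks costs only a constant factor more than keeping them fixed, however short the window.

We also dispense with the decomposition (Theorem \ref{thm:general}).
For a smooth system with at most $q$ attacked sensors at each instant, it is enough that any $p-2q$ sensors give observability and infinitesimal observability for all inputs and on all intervals.
For analytic systems on semialgebraic sets, the same condition covers every average $\rho<q+1/2$.
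When the state set is invariant under all inputs, the condition is also necessary for the gain to be finite for all $T$.

The main tool is an inequality that bounds the distance between two trajectories whose outputs are close on a scattered set of sensors and times.
The estimator built on it combines two known devices: the counting of outliers in a window \cite{Jaulin09}, and a shrinking grid of states propagated by the model \cite{Liberzon18}.
Its size is exponential in the state dimension.
Our improvement therefore concerns the attacks and systems that can be handled and the attainable accuracy, and we make no claim of computational efficiency.

\section{Problem Formulation and Preliminaries}

\subsection{Problem Formulation}

The system under study is
\begin{subequations}\label{eq:system}
\begin{align}
\dot x &= f(x)+g(x)u, \label{eq:dynamics}\\
y_i &= h_i(x)+a_i+v_i,\quad i\in[p]:=\{1,\dots,p\},
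\end{align}
\end{subequations}
where $f$, $g$, and $h=(h_1,\dots,h_p)$ are smooth on $\R^n$, and all signals are Lebesgue measurable.
The input $u$ is known and takes values in a compact interval $\UU$.
The noise satisfies $|v_i(t)|\le\delta$ with a known $\delta\ge0$, whereas the values of the attack $a_i$ are unrestricted.
The state remains in a known compact set $\XX$ that is the closure of its interior, such as the cube used in \cite{Kim19}.
We write $\|\cdot\|$ for the maximum norm and its induced matrix norm, and put $M_x:=\max_{x\in\XX}\|x\|$.

A {\em window} is a closed interval $W\subset[0,\infty)$ of length $T$.
For a measurable set $S\subset[p]\times W$, let $\#S(t)$ be the number of indices $i$ with $(i,t)\in S$.
The {\em load} and the {\em peak load} of $S$ are, respectively,
$$\frac1T\int_W \#S(t)\,dt\qquad\text{and}\qquad \operatorname*{ess\,sup}_{t\in W}\#S(t).$$
The load of the attack on $W$ is that of $\{(i,t):a_i(t)\ne0\}$.

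\begin{asm}\label{asm:load}
For known constants $T\in(0,1]$ and $\rho\ge0$, the attack has load at most $\rho$ on every window.
\end{asm}

The bound $T\le1$ only fixes the unit of time.
Both attack models of \cite{Kim19} imply that at most $q$ sensors are attacked at each instant, and hence imply Assumption \ref{asm:load} with $\rho=q$ and any $T$.
We ask for which $\rho$ the state can be estimated with an error proportional to $\delta$, and how small the factor of proportionality can be.

\subsection{Preliminaries}

Let $\XX^+:=\{x:\dist(x,\XX)\le1\}$.
Since simulated states may leave $\XX$, we multiply $f$, $g$, and $h$ by a smooth, compactly supported function that equals one near $\XX^+$.
This does not affect the motion of the plant.
Solutions of the modified equation \eqref{eq:dynamics} are called {\em trajectories}.
Let $\Lambda\ge1$ be a global Lipschitz constant of $h$ and of $f+gu$ for all $u\in\UU$.
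By Gronwall's inequality, two trajectories with a common input satisfy
\begin{equation}\label{eq:gronwall}
\|\xi(t)-x(t)\|\le e^{\Lambda}\|\xi(t')-x(t')\|\quad\text{if }|t-t'|\le1 .
\end{equation}
Until Section \ref{sec:general}, we work with the following structure.

\begin{asm}\label{asm:form}
For each $i\in[p]$, there are an integer $n_i\ge1$ and locally Lipschitz functions $\alpha_i$ and $\beta_{i,j}$ such that the functions $z_{i,j}:=L_f^{j-1}h_i$, $j\in[n_i]$, satisfy
\begin{align*}
L_fz_{i,n_i}&=\alpha_i(z_{i,1},\dots,z_{i,n_i}),\\
L_gz_{i,j}&=\beta_{i,j}(z_{i,1},\dots,z_{i,j}),\quad j\in[n_i],
\end{align*}
on $\XX^+$.
\end{asm}

This is the triangular form of uniform observability \cite{Gauthier92} for the part of the state seen by sensor $i$.
It follows from \cite[Assumption 2]{Kim19}, which in addition completes these functions to a global coordinate system.

Put $\Phi_i:=(z_{i,1},\dots,z_{i,n_i})$ and $\bar n:=\max_in_i$.
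We enlarge $\Lambda$ so that two further properties hold.
First, $\Lambda$ is a Lipschitz constant of every $\Phi_i$.
Second, for any two trajectories in $\XX^+$ with a common input, $w=\Phi_i(\xi)-\Phi_i(x)$ satisfies
\begin{equation}\label{eq:chain}
|\dot w_j-w_{j+1}|\le\Lambda\max_{l\le j}|w_l|\quad\text{a.e.},\quad j\in[\nu],
\end{equation}
where $\nu=n_i$ and $w_{\nu+1}:=0$.
The latter is possible because $\alpha_i$ and $\beta_{i,j}$ are Lipschitz on compact sets and $\UU$ is bounded.

The next lemma takes the place of the high gain observer in \cite{Kim19}.
It bounds all of $w$ from the values of $w_1$ on an arbitrary set of positive measure, in terms of the weighted norm
$$\wn{w}{b}:=\max_{j\in[\nu]}b^{j-1}|w_j|,\qquad 0<b\le1 .$$

\begin{lem}\label{lem:remez}
Let $w:W\to\R^\nu$ be absolutely continuous and satisfy \eqref{eq:chain} on a window $W$ of length $T\le1$, and let $0<b\le1$.
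\begin{enumerate}
\item If $t,t'\in W$ and $|t-t'|\le b$, then $\wn{w(t)}{b}\le e^{1+\Lambda}\wn{w(t')}{b}$.
\item If $\tau>0$ and $|w_1|\le\tau$ on a subset of $W$ of measure at least $b$, then $\wn{w(t^*)}{b}\le c_\nu\tau$ for some $t^*\in W$, where $c_\nu:=2(4\nu^2\lceil4\Lambda+12\rceil)^{\nu-1}$.
\end{enumerate}
\end{lem}

{\em Proof:} See the Appendix. \hfill$\blacksquare$

Part 2) is an inequality of Remez type; see \cite{Erdelyi93} for the polynomial case.
Note that $w_1$ need not be twice differentiable, since the input is only measurable.

\section{Main Results}

Two trajectories that both explain the measurements, each with an attack of load at most $\rho$, have nearly equal outputs outside a set of load at most $2\rho$.
We first show that redundancy forces such trajectories to be close.
This yields a test for candidate trajectories, and the test yields the estimator.

\subsection{Notation and Terminology}

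For $J\subset[p]$, let $h_J:=(h_i)_{i\in J}$ and $\Phi_J:=(\Phi_i)_{i\in J}$.
The number of nonzero entries of a vector is denoted by $\|\cdot\|_0$.
A smooth map $\phi$ on $\R^n$ is called an {\em injective immersion} if it is injective on $\XX$ and $D\phi(x)$ has rank $n$ for all $x\in\XX$.
Let
$$\Lip(\phi):=\inf_{x,x'\in\XX,\;x\ne x'}\frac{\|\phi(x)-\phi(x')\|}{\|x-x'\|}.$$

\begin{prop}\label{prop:lip}
A smooth map $\phi$ is an injective immersion if and only if $\Lip(\phi)>0$.
\end{prop}

{\em Proof:}
The ``only if'' part is \cite[Proposition 1]{Kim19}.
If $\Lip(\phi)>0$, then $\phi$ is injective on $\XX$, and difference quotients give $\|D\phi(x)\zeta\|\ge\Lip(\phi)\|\zeta\|$ at interior points.
By continuity, this holds on all of $\XX$.
\hfill$\blacksquare$

A {\em system constant} is a positive number determined by $f$, $g$, $h$, $\XX$, $\UU$, and the data of Assumption \ref{asm:form}.
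In particular, it is independent of $T$, $\rho$, $\delta$, and the signals.

\subsection{Redundant Observability on Scattered Sets}

\begin{defn}\label{def:redundant}
(\cite{Kim19}) For an integer $0\le k<p$, system \eqref{eq:system} is {\em $k$-redundant observable} if $\Phi_J$ is an injective immersion whenever $|J|=p-k$.
\end{defn}

We need a quantitative version of this notion.
Lemma \ref{lem:remez} suggests that a sensor which is usable for a total time $b_i$ reveals $z_{i,j}$ with noise amplification $b_i^{1-j}$.
The following index is the amplification that must be accepted before the revealed coordinates determine the state.

\begin{defn}\label{def:index}
Let $0<T\le1$ and $0\le r<p$, and put $s:=\lfloor r\rfloor$ and $\eta:=s+1-r\in(0,1]$.
A {\em pattern} is a permutation $b\in\R^p$ of the vector
\begin{equation}\label{eq:pattern}
(\underbrace{T,\dots,T}_{p-s-1},\ \eta T,\ \underbrace{0,\dots,0}_{s}).
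\end{equation}
For $G\ge1$, let $\Phi^{b,G}$ be the map formed by those $z_{i,j}$ for which $b_i>0$ and $b_i^{1-j}\le G$.
Then $\Gamma(T,r)$ is the least $G\ge1$ such that $\Phi^{b,G}$ is an injective immersion for every pattern $b$.
If there is no such $G$, or if $r\ge p$, then $\Gamma(T,r):=\infty$.
\end{defn}

As $G$ grows, $\Phi^{b,G}$ gains coordinates only at the values $T^{-j}$ and $(\eta T)^{-j}$, $0\le j<\bar n$, and it eventually contains every $\Phi_i$ with $b_i>0$.
Hence $\Gamma(T,r)$ is finite exactly when the system is $\lfloor r\rfloor$-redundant observable.
In that case it equals one of those values, and so
\begin{equation}\label{eq:crude}
1\le\Gamma(T,r)\le(\eta T)^{1-\bar n}.
\end{equation}

\begin{defn}\label{def:separation}
A number $K>0$ is a {\em separation constant for $(T,r)$} if the following holds for every $\tau>0$ and every two trajectories $x$ and $\xi$ with a common input on a window $W$.
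If $x(t)\in\XX$ and $\dist(\xi(t),\XX)\le\tau$ on $W$, and if the set
\begin{equation}\label{eq:mismatch}
\{(i,t):|h_i(\xi(t))-h_i(x(t))|>\tau\}
\end{equation}
has load at most $r$, then $\|\xi(t)-x(t)\|\le K\tau$ on $W$.
\end{defn}

\begin{prop}\label{prop:separation}
Under Assumption \ref{asm:form}, there is a system constant $C$ such that $C\,\Gamma(T,r)$ is a separation constant for $(T,r)$ whenever $0<T\le1$ and $\Gamma(T,r)<\infty$.
\end{prop}

{\em Proof:}
Let $x$, $\xi$, and $\tau$ be as in Definition \ref{def:separation}, and write $\Gamma=\Gamma(T,r)$.
If $\tau>1$, then $\|\xi-x\|\le2M_x+\tau\le(2M_x+1)\Gamma\tau$.
So let $\tau\le1$.
Both trajectories then lie in $\XX^+$, and each $w^i:=\Phi_i(\xi)-\Phi_i(x)$ satisfies \eqref{eq:chain}.

Let $\omega_i$ be the fraction of $W$ on which $|w^i_1|\le\tau$.
Number the sensors so that $\omega_1\ge\dots\ge\omega_p$, and put $k:=p-s$.
The bound on the load gives, for every $i$,
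$$k-1+\eta=p-r\le\sum_{l=1}^p\omega_l\le i-1+p\,\omega_i .$$
Thus $\omega_k\ge\eta/p$, and $\omega_i\ge1/p$ for $i<k$.
With $b$ equal to the vector \eqref{eq:pattern}, this says that $|w_1^i|\le\tau$ on a set of measure at least $b_i/p$ for each $i\le k$.
Part 2) of Lemma \ref{lem:remez} provides times $t_i\in W$ with
$$\wn{w^i(t_i)}{b_i}\le p^{\bar n-1}\wn{w^i(t_i)}{b_i/p}\le p^{\bar n-1}c_{\bar n}\tau .$$
For $i<k$ we have $b_i=T$, so part 1) carries this bound from $t_i$ to $t_k$.
At the single time $t_k$, therefore,
$$\wn{w^i(t_k)}{b_i}\le C_1\tau\ \text{ for all } i\le k,\qquad C_1:=e^{1+\Lambda}p^{\bar n-1}c_{\bar n}.$$
By Definition \ref{def:index}, the map $\phi:=\Phi^{b,\Gamma}$ is an injective immersion, and $\|\phi(\xi(t_k))-\phi(x(t_k))\|\le C_1\Gamma\tau$.

Let $\mu$ be the smallest value of $\Lip$ among the finitely many subfamilies of $\{z_{i,j}\}$ that are injective immersions.
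It is positive by Proposition \ref{prop:lip}.
Choose $\bar\xi\in\XX$ with $\|\bar\xi-\xi(t_k)\|\le\tau$.
Then
$$\mu\|\bar\xi-x(t_k)\|\le\|\phi(\bar\xi)-\phi(x(t_k))\|\le(\Lambda+C_1\Gamma)\tau .$$
By \eqref{eq:gronwall} and $\Gamma\ge1$, the claim holds with
$C:=\max\{2M_x+1,\ e^\Lambda(1+(\Lambda+C_1)/\mu)\}$.
\hfill$\blacksquare$

\subsection{Detection of Moving Attacks}

Let $\xi$ be a trajectory driven by the input of the plant.
Given $\tau>0$ and $\rho_0\ge0$, we say that $\xi$ {\em passes the test $(\tau,\rho_0)$} on a window $W$ if $\dist(\xi(t),\XX)\le\tau$ on $W$ and the set
$$S_\xi:=\{(i,t)\in[p]\times W:|y_i(t)-h_i(\xi(t))|>\tau\}$$
has load at most $\rho_0$.
The test can be run on line by integrating the two scalar signals $\max\{\dist(\xi,\XX)-\tau,0\}$ and $\#S_\xi$.

\begin{thm}\label{thm:detection}
Let $W=[t_0,t_0+T]$ with $T\le1$, and let $\tau\ge\delta$ be positive.
\begin{enumerate}
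\item If $\delta+\Lambda e^\Lambda\|\xi(t_0)-x(t_0)\|\le\tau$ and $\xi$ fails the test $(\tau,\rho_0)$, then the load of the attack on $W$ exceeds $\rho_0$.
\item Suppose that the attack has load at most $\rho$ on $W$, and that $K$ is a separation constant for $(T,\rho+\rho_0)$.
If $\xi$ passes the test $(\tau,\rho_0)$, then $\|\xi(t)-x(t)\|\le2K\tau$ on $W$.
\end{enumerate}
Both statements also hold if every load, including that in Definition \ref{def:separation}, is read as a peak load.
\end{thm}

{\em Proof:}
1) By \eqref{eq:gronwall}, $\Lambda\|\xi-x\|\le\tau-\delta$ on $W$.
Hence $\dist(\xi,\XX)\le\tau$, and $|y_i-h_i(\xi)|\le\tau$ wherever $a_i=0$.
Failure of the test thus means that $S_\xi$ has load above $\rho_0$, and $S_\xi$ is contained in the attacked set.

2) The union of $S_\xi$ and the attacked set has load at most $\rho+\rho_0$.
Outside it, $|h_i(\xi)-h_i(x)|\le\tau+\delta\le2\tau$.
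Now apply Definition \ref{def:separation} with $2\tau$ in place of $\tau$.

Only the monotonicity and subadditivity of the load were used, and the peak load has both properties.
\hfill$\blacksquare$

The choice $\rho_0=0$ gives a pure detector.
Under Assumption \ref{asm:form} and $q$-redundant observability, an attack of load at most $\rho<q+1$ cannot make it accept a trajectory whose error exceeds $2C\,\Gamma(T,\rho)\tau$.
This is the counterpart of \cite[Corollary 1]{Kim19} for moving attacks.
For estimation we take $\rho_0=\rho$.

\subsection{Resilient State Estimation}\label{sec:estimation}

The estimator tests a grid of trajectories on each window and centers the next grid at one that passes.
The recursion for the grid is adapted from \cite{Liberzon18}, where the grid point is selected from a sample of the state.
Given $K>0$ and $\lambda\in(0,1/2]$, let
$$m:=\lceil2K\Lambda e^\Lambda/\lambda\rceil,\qquad N:=m^n,$$
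and let $\gamma_1,\dots,\gamma_N$ be the centers of the cubes of side $2/m$ that tile $[-1,1]^n$.
Set $\hat x(0):=0$ and $R_0:=M_x$, and define
\begin{equation}\label{eq:radius}
\tau_k:=\delta+\Lambda e^\Lambda R_k/m,\qquad R_{k+1}:=2K\tau_k .
\end{equation}
On the window $[kT,(k+1)T]$, $k=0,1,\dots$, the estimator acts as follows.
\begin{enumerate}
\item It sets $\xi_\sigma(kT):=\hat x(kT)+R_k\gamma_\sigma$ for each $\sigma\in[N]$.
\item It propagates $\hat x$ and all $\xi_\sigma$ by \eqref{eq:dynamics}, and runs the test $(\tau_k,\rho)$ for each $\xi_\sigma$.
\item At time $(k+1)T$, it resets $\hat x$ to the final value of the first $\xi_\sigma$ that passed.
If none passed, it raises an alarm and restarts from its initial values.
\end{enumerate}

\begin{thm}\label{thm:estimation}
Let Assumptions \ref{asm:load} and \ref{asm:form} hold, and let system \eqref{eq:system} be $\lfloor2\rho\rfloor$-redundant observable; for $\rho<q+1/2$, this follows from $2q$-redundant observability.
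With $K=C\,\Gamma(T,2\rho)$, the estimator raises no alarm, and
\begin{equation}\label{eq:bound}
\|\hat x(t)-x(t)\|\le e^\Lambda\big(M_x\lambda^{\lfloor t/T\rfloor}+4K\delta\big)
\end{equation}
for all $t\ge0$.
More generally, this conclusion holds under Assumption \ref{asm:load} alone whenever $K$ is a separation constant for $(T,2\rho)$, and in this form it also holds with peak loads throughout.
\end{thm}

{\em Proof:}
By Proposition \ref{prop:separation}, it suffices to prove the general statement.
We show by induction that $\|\hat x(kT)-x(kT)\|\le R_k$, which is true for $k=0$.
If it is true for $k$, then $\|\xi_\sigma(kT)-x(kT)\|\le R_k/m$ for some $\sigma$.
This $\xi_\sigma$ passes the test, by part 1) of Theorem \ref{thm:detection}, so there is no alarm.
By part 2), every trajectory that passes ends within $2K\tau_k=R_{k+1}$ of $x((k+1)T)$.
This completes the induction.

From \eqref{eq:radius} and the choice of $m$, we have $R_{k+1}\le\lambda R_k+2K\delta$.
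Since $\lambda\le1/2$, it follows that $R_k\le\lambda^kM_x+4K\delta$.
Between resets $\hat x$ is a trajectory, and \eqref{eq:gronwall} gives \eqref{eq:bound}.
\hfill$\blacksquare$

\begin{rem}
Every system and attack admitted in \cite[Theorem 2]{Kim19} is admitted in Theorem \ref{thm:estimation}.
Both bounds consist of a transient with an assignable rate and a term proportional to the noise bound, although the constants differ.
The price of the wider class of attacks is size.
The present estimator stores no past signals, inverts no maps, and searches no sensor subsets on line, but it runs $m^n$ copies of the model where \cite{Kim19} runs $p$ partial observers.
\end{rem}

\subsection{Optimality of the Threshold and the Gain}

A {\em causal estimator} is any rule that determines $\hat x(t)$ from $u$ and $y$ on $[0,t]$.
It may depend on $T$, $\rho$, and $\delta$.
The {\em minimax gain} is
$$\GG(T,\rho):=\sup_{\delta>0}\ \inf_{\hat x}\ \sup_{x,u,a,v}\ \sup_{t\ge T}\frac{\|\hat x(t)-x(t)\|}{\delta},$$
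where $\hat x$ ranges over causal estimators, and the signals range over the solutions of \eqref{eq:system} that stay in $\XX$ and satisfy $|v_i|\le\delta$ and Assumption \ref{asm:load}.
Let $\GG_{\rm fix}(T,q)$ be the same quantity for attacks confined to a fixed but unknown set of $q$ sensors.
A lower bound requires that the points of $\XX$ can actually occur as initial states.

\begin{asm}\label{asm:invariant}
There is an input $u^0$ with values in $\UU$ for which every trajectory with $x(0)\in\XX$ stays in $\XX$ for all $t\ge0$.
\end{asm}

We use the familiar indistinguishability argument (cf.\ \cite{Fawzi14,Chong15}) in the following form.

\begin{lem}\label{lem:twopoint}
Let $x$ and $x'$ be trajectories in $\XX$ on $[0,\infty)$ with a common input, and let $S_1,S_2\subset[p]\times[0,T]$ be disjoint and measurable, where $T\le1$.
Suppose that $|h_i(x(t))-h_i(x'(t))|\le2\delta$ on the rest of $[p]\times[0,T]$.
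Then every causal estimator has error at least $e^{-\Lambda}\|x(0)-x'(0)\|/2$ at time $T$, either for $x$ with an attack supported in $S_1$ or for $x'$ with an attack supported in $S_2$, the noise being bounded by $\delta$.
\end{lem}

{\em Proof:}
On $[0,T]$, let $y_i=h_i(x')$ on $S_1$, let $y_i=h_i(x)$ on $S_2$, and let $y_i$ be the mean of these two values elsewhere.
Both situations can produce this output, so they share the estimate $\hat x(T)$.
The claim follows from \eqref{eq:gronwall} and the triangle inequality.
\hfill$\blacksquare$

\begin{thm}\label{thm:minimax}
Under Assumptions \ref{asm:form} and \ref{asm:invariant}, there are system constants $\underline c$ and $\overline c$ such that
\begin{equation}\label{eq:minimax}
\underline c\,\Gamma(T,2\rho)\le\GG(T,\rho)\le\overline c\,\Gamma(T,2\rho)
\end{equation}
for all $T\in(0,1]$ and $\rho\ge0$.
In particular, $\GG(T,\rho)$ is finite if and only if $2\rho<p$ and the system is $\lfloor2\rho\rfloor$-redundant observable.
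Moreover, $\GG_{\rm fix}(T,q)\ge\underline c\,\Gamma(T,2q)$ for every integer $0\le q<p/2$.
\end{thm}

{\em Proof:}
Write $\Gamma=\Gamma(T,2\rho)$.
If $\Gamma<\infty$, apply Theorem \ref{thm:estimation} with $\lambda=\min\{1/2,K\delta/M_x\}$.
The error for $t\ge T$ is then at most $5e^\Lambda K\delta$, which gives the upper bound with $\overline c=5e^\Lambda C$.

If $2\rho\ge p$, split $[p]\times[0,T]$ into two sets of load $p/2$.
Lemma \ref{lem:twopoint} applies to any two distinct trajectories in $\XX$ with input $u^0$ and to every $\delta>0$, so $\GG(T,\rho)=\infty$.

Now let $2\rho<p$, and let either $G=1$ or $1<G<\Gamma$.
We claim that there are a pattern $b$ and points $x_0,x_0'\in\XX$, at a distance $D>0$, such that
\begin{equation}\label{eq:pair}
\wn{\Phi_i(x_0)-\Phi_i(x_0')}{b_i}\le\Lambda D/G\quad\text{whenever }b_i>0 .
\end{equation}
For $G=1$, any pattern and any two distinct points will do.
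For $1<G<\Gamma$, some $\Phi^{b,G}$ is not an injective immersion.
By Proposition \ref{prop:lip}, there are two distinct points at which the coordinates of this map differ by at most $\Lambda D/G$, and their weights in \eqref{eq:pair} are at most one.
Every other $z_{i,j}$ with $b_i>0$ differs by at most $\Lambda D$ and has weight $b_i^{j-1}<1/G$.
This proves \eqref{eq:pair}.

Let $x$ and $x'$ start from $x_0$ and $x_0'$ with input $u^0$.
By part 1) of Lemma \ref{lem:remez},
$$|h_i(x(t))-h_i(x'(t))|\le2\delta,\qquad \delta:=e^{1+\Lambda}\Lambda D/(2G),$$
whenever $b_i>0$ and $0\le t\le b_i$.
The remaining part $S$ of $[p]\times[0,T]$ has load $p-\sum_ib_i/T=2\rho$.
Split it into two sets of load $\rho$.
An attack supported in either set satisfies Assumption \ref{asm:load}, since it vanishes after time $T$.
Lemma \ref{lem:twopoint} yields
$$\GG(T,\rho)\ge\frac{e^{-\Lambda}D}{2\delta}=\underline c\,G,\qquad \underline c:=\frac{e^{-1-2\Lambda}}{\Lambda}.$$
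The supremum of the admitted values of $G$ is $\Gamma$, which proves the lower bound.
Finally, if $\rho=q$ is an integer, then $\eta=1$ and $S$ consists of $2q$ entire sensors.
Splitting them into two groups of $q$ gives the bound on $\GG_{\rm fix}$.
\hfill$\blacksquare$

\begin{rem}
Under the assumptions of Theorem \ref{thm:minimax}, a system that is $2q$-redundant but not $(2q+1)$-redundant observable has a finite gain exactly for $\rho<q+1/2$.
Also, $\GG(T,q)\le(\overline c/\underline c)\,\GG_{\rm fix}(T,q)$ for all $T\le1$.
The lower bound is witnessed at $t=T$.
It cannot in general be turned into a bound as $t\to\infty$, because a contracting system is eventually tracked by simulation alone.
Section \ref{sec:example} gives a system for which the error does persist.
\end{rem}

\subsection{Systems without a Decomposition}\label{sec:general}

We now drop Assumption \ref{asm:form} and use the notions of observability and infinitesimal observability from \cite{Gauthier01}, required on all intervals.

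\begin{defn}\label{def:instant}
System \eqref{eq:system} is {\em instantly observable from $J\subset[p]$} if the following hold on every interval $[0,\epsilon]$, $\epsilon>0$, and for every measurable input with values in $\UU$.
\begin{enumerate}
\item[a)] Two trajectories in $\XX$ with $h_J(x)\equiv h_J(x')$ coincide.
\item[b)] Along a trajectory $x$ in $\XX$, the only solution of
\begin{equation}\label{eq:variational}
\dot\zeta=(Df(x)+u\,Dg(x))\zeta
\end{equation}
with $Dh_J(x)\zeta\equiv0$ is $\zeta\equiv0$.
\end{enumerate}
\end{defn}

Under Assumption \ref{asm:form}, this property holds whenever $\Phi_J$ is an injective immersion.
Indeed, in \eqref{eq:chain}, $w_1\equiv0$ forces $w_2,\dots,w_\nu$ to vanish in turn.
This applies to $w=\Phi_i(x')-\Phi_i(x)$.
It applies to $w=D\Phi_i(x)\zeta$ as well, because this is a uniform limit of difference quotients and the integrated form of \eqref{eq:chain} survives the limit.
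Thus the observability hypothesis of the next theorem follows from the hypotheses of \cite[Theorem 2]{Kim19}.

\begin{thm}\label{thm:general}
Let $2q<p$ and $T\in(0,1]$, and let system \eqref{eq:system} be instantly observable from every set of $p-2q$ sensors.
Then there is $K$ for which the estimator of Section \ref{sec:estimation} satisfies \eqref{eq:bound} in each of the following cases.
\begin{enumerate}
\item At most $q$ sensors are attacked at almost every instant, and the test uses the peak load with $\rho=q$; that is, it integrates $\max\{\#S_\xi-q,0\}$.
\item The original $f$, $g$, and $h$ are real analytic, $\XX$ is semialgebraic, and Assumption \ref{asm:load} holds with $\rho<q+1/2$.
\end{enumerate}
Conversely, suppose that $\XX$ is forward invariant under all inputs and that instant observability fails for some set of $p-2q$ sensors.
Then $\GG_{\rm fix}(T,q)=\infty$ for all sufficiently small $T$.
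\end{thm}

Case 2) uses the following lemma, which is modeled on the passage from measurable to smooth inputs for analytic systems in \cite{Gauthier01}.
It is proved in the Appendix.

\begin{lem}\label{lem:analytic}
Let $F_0$ and $F_1$ be real analytic vector fields on $\R^{2n}$, and let $Z\subset\R^{2n}$ be bounded and subanalytic.
Suppose that a solution of $\dot X=F_0(X)+F_1(X)u$, with a measurable input in $\UU$, lies in $Z$ for a set of times of positive measure.
Then some solution with a continuous input in $\UU$ lies in $Z$ throughout an interval of positive length.
\end{lem}

{\em Proof of Theorem \ref{thm:general}:}
By Theorem \ref{thm:estimation}, we need only a separation constant for $(T,2\rho)$, with the peak load in case 1).
Suppose that there is none.
Then, for every integer $k\ge1$, there are $\tau_k$ and trajectories $x_k,\xi_k$ on $[0,T]$, with input $u_k$, that meet the hypotheses of Definition \ref{def:separation} and satisfy $\max_t\|\xi_k-x_k\|>k\tau_k$.
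Put $D_k:=\|\xi_k(0)-x_k(0)\|$.
By \eqref{eq:gronwall},
$$e^{-\Lambda}k\tau_k<D_k\le2M_x+\tau_k .$$
Hence $\tau_k\to0$, $\tau_k/D_k\to0$, and $D_k$ is bounded.

The functions $\zeta_k:=(\xi_k-x_k)/D_k$ satisfy $e^{-\Lambda}\le\|\zeta_k\|\le e^\Lambda$ and $\|\dot\zeta_k\|\le\Lambda e^\Lambda$, and the $x_k$ are bounded and uniformly Lipschitz.
Along a subsequence, $D_k\to D$, the convergences $x_k\to x$ and $\zeta_k\to\zeta$ are uniform, and $u_k\to u$ weakly-$*$ in $L^\infty$.
The limit $u$ has values in $\UU$ because $\UU$ is a closed interval, and $\zeta$ vanishes nowhere.
Since the dynamics are affine in the input, we may pass to the limit in the integral equations.
Thus $x$ is a trajectory in $\XX$ with input $u$.
If $D>0$, so is $x':=x+D\zeta$, and we put $\Delta:=(h(x')-h(x))/D$.
If $D=0$, then $\zeta$ solves \eqref{eq:variational}, and we put $\Delta:=Dh(x)\zeta$.

In either case, $(h(\xi_k)-h(x_k))/D_k\to\Delta$ uniformly.
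Let $S_k$ be the set \eqref{eq:mismatch} for the $k$-th pair.
As $\tau_k/D_k\to0$, a point $(i,t)$ with $\Delta_i(t)\ne0$ belongs to $S_k$ for all large $k$.
Therefore
\begin{equation}\label{eq:liminf}
\|\Delta(t)\|_0\le\liminf_{k\to\infty}\#S_k(t).
\end{equation}

In case 1), this gives $\|\Delta(t)\|_0\le2q$ almost everywhere, and then everywhere by the continuity of $\Delta$.
Take a time at which $\|\Delta(t)\|_0$ is largest.
The entries that are nonzero at that time remain nonzero nearby.
By maximality, the other entries, at least $p-2q$ in number, vanish on an interval.
After a shift of time, this contradicts a) if $D>0$ and b) if $D=0$.

In case 2), Fatou's lemma and \eqref{eq:liminf} give $\int_0^T\|\Delta\|_0\,dt\le2\rho T<(2q+1)T$.
So $\|\Delta\|_0\le2q$ on a set of positive measure.
As there are finitely many subsets of sensors, $\Delta_J=0$ on a set of positive measure for some $J$ with $|J|=p-2q$.
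If $D>0$, apply Lemma \ref{lem:analytic} to $X=(x,x')$ and
$$Z=\{(x,x')\in\XX^2:x\ne x',\ h_J(x)=h_J(x')\}.$$
If $D=0$, apply it to $X=(x,\zeta)$ and
$$Z=\{(x,\zeta):x\in\XX,\ 0<\|\zeta\|\le e^\Lambda,\ Dh_J(x)\zeta=0\}.$$
The resulting solution contradicts a) or b), respectively.

For the converse, let a) or b) fail on $[0,\epsilon]$ for some $J$ with $|J|=p-2q$, and let $T\le\min\{\epsilon,1\}$.
Extend the offending input to $[0,\infty)$, and let $S_1$ and $S_2$ each consist of $q$ of the sensors outside $J$.
If a) fails, Lemma \ref{lem:twopoint} applies to one pair of distinct trajectories for every $\delta>0$.
If b) fails, with solutions $x$ and $\zeta$ normalized by $\|\zeta(0)\|=1$, choose interior points $x^k\to x(0)$ of $\XX$ and positive numbers $D_k\to0$ with $x^k+D_k\zeta(0)\in\XX$.
Solutions depend on the initial state in a continuously differentiable way, so the outputs $h_J$ from these two points differ by $o(D_k)$, uniformly on $[0,T]$.
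Lemma \ref{lem:twopoint} then applies with a positive $\delta=o(D_k)$.
In both cases the ratio of the error to $\delta$ is unbounded.
\hfill$\blacksquare$

Unlike Proposition \ref{prop:separation}, this proof gives no value for $K$, and we do not claim an analogue of \eqref{eq:minimax} without Assumption \ref{asm:form}.

\section{Illustrative Examples}\label{sec:example}

We first evaluate the bounds for the example of \cite[Section IV]{Kim19}, in which $n=3$, $p=4$, and $\XX=\{x:\|x\|\le1/2\}$.
In the global coordinates $\chi=(x_1-x_2^3,\ x_2,\ x_3-\sin x_2)$, it reads
\begin{gather*}
\dot\chi_1=-2\chi_1+u,\quad \dot\chi_2=-\chi_2+u,\quad \dot\chi_3=-\chi_3,\\
h=(\chi_1+\chi_2+\chi_3,\ \chi_1-\chi_3,\ \chi_2-\chi_1,\ \chi_3-\chi_2).
\end{gather*}
Assumption \ref{asm:form} holds with $(n_1,\dots,n_4)=(2,2,2,1)$.
Let $0\in\UU$.
For $u=0$, we have $\dot x_1=-2x_1-x_2^3$, $\dot x_2=-x_2$, and $\dot x_3=-x_3+\sin x_2-x_2\cos x_2$.
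This field points inward on every face of $\XX$, so Assumption \ref{asm:invariant} holds too.

The components of $\Phi_1,\dots,\Phi_4$ are linear in $\chi$ and span the same spaces as
$$\{\chi_1,\chi_2+\chi_3\},\quad\{\chi_1,\chi_3\},\quad\{\chi_1,\chi_2\},\quad\{\chi_3-\chi_2\}.$$
Any two of the $\Phi_i$ together have rank three, and no single one does.
The index is now read off as follows.
For $\rho<1/2$, every pattern retains all four outputs, and these have rank three.
For $1/2\le\rho<1$, the level $G=1/T$ provides two complete maps $\Phi_i$.
At a lower level, a pattern with $b_1=0$ leaves only $h_2$, $h_3$, and $h_4$, whose sum is zero.
For $1\le\rho<3/2$, we have $\eta=3-2\rho$, and the level $1/(\eta T)$ provides two complete maps.
At a lower level, the pattern $(\eta T,0,0,T)$ leaves only two coordinates.
By Theorem \ref{thm:minimax}, the minimax gain is within constant factors of
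$$\Gamma(T,2\rho)=\begin{cases}
1, & 0\le\rho<1/2,\\
1/T, & 1/2\le\rho<1,\\
1/((3-2\rho)T), & 1\le\rho<3/2,\\
\infty, & \rho\ge3/2.
\end{cases}$$
For instance, each of the four sensors may be corrupted during $37\%$ of every window, at times of the adversary's choice.
The design in \cite{Kim19} allows one attacked sensor and requires a pause of $8.37$ seconds before the attack moves.

The second example shows that the exponent in \eqref{eq:crude} is attained and that the error can persist.
Let $T=1$, and let the system consist of a constant mode and undamped oscillators with angular frequencies $2\pi,\dots,2\pi d$, with no input and with $\XX$ the Euclidean unit ball in $\R^{2d+1}$.
Let $p=2q+1$ identical sensors measure the sum of the modes, so that the outputs are the trigonometric polynomials of period one and degree at most $d$.
For $2\rho=p-\eta$ with $0<\eta\le1$, we get $\Gamma(1,2\rho)=\eta^{-2d}=\eta^{1-\bar n}$.

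For small $A>0$, consider the two trajectories with outputs $0$ and $A\sin^{2d}(\pi t)$.
These outputs differ by at most $2\delta:=A(\pi\eta/2)^{2d}$ when $t$ is within $\eta/2$ of an integer.
Leave the first sensor clean at those times, and split all remaining pairs $(i,t)$ into two $1$-periodic sets of load $\rho$.
The construction in Lemma \ref{lem:twopoint} now gives identical measurements for all $t\ge0$.
The Euclidean distance between the two states is constant and proportional to $A$.
Hence every estimator suffers an error of order $\eta^{-2d}\delta$ at arbitrarily late times on one of the two trajectories.

\section{Conclusion}

For uniformly observable nonlinear systems on a compact set, we have shown that $2q$-redundant observability permits resilient state estimation without any dwell time, as long as the number of attacked sensors averages at most $\rho<q+1/2$ over each window.
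Under an invariance assumption, the index $\Gamma(T,2\rho)$ gives the minimax noise gain up to system constants.
Instant observability can replace the decomposition if the attack is $q$-sparse at each instant, or if the system is analytic on a semialgebraic set.
Whether a much smaller estimator can give the same guarantees is left open.

\appendix

\noindent{\it Proof of Lemma \ref{lem:remez}:}
1) Since $b\le1$, inequality \eqref{eq:chain} shows that the vector $\bar w$ with entries $b^{j-1}w_j$ satisfies $\|\dot{\bar w}\|\le(1/b+\Lambda)\|\bar w\|$.
Gronwall's inequality gives the claim.

2) We first remove the triangular terms by a matrix version of P\'olya's factorization \cite{Polya22}, and then use a sublevel set argument of van der Corput type (cf.\ \cite{Carbery99}).
Let $M:=\lceil4\Lambda+12\rceil$, and divide $W$ into $M$ equal intervals.
One of them, $W'=[t_0,t_1]$, contains a set $E$ of measure at least $b':=b/M$ on which $|w_1|\le\tau$.
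Its length is at most $1/M$.

By \eqref{eq:chain}, $\dot w=(A_0+B(t))w$ almost everywhere, where $A_0$ has ones on the superdiagonal and zeros elsewhere, and $B$ is measurable and lower triangular with $\|B\|\le\Lambda$.
Indeed, in row $j$ it suffices to use the single entry $(\dot w_j-w_{j+1})/w_l$ in column $l$, where $l$ is the first index in $[j]$ that maximizes $|w_l|$; the row is zero if $w_l=0$.

For a lower triangular matrix $P$ with nonzero diagonal, let $Q(P)$ be the matrix whose only nonzero entries are
$$Q_{j,j+1}=P_{j+1,j+1}/P_{j,j},\qquad j<\nu .$$
The matrices $A_0P$ and $PQ(P)$ agree on the superdiagonal and vanish above it.
Therefore
\begin{equation}\label{eq:polya}
\dot P=(A_0+B(t))P-PQ(P),\qquad P(t_0)=I,
\end{equation}
is a locally Lipschitz Carath\'eodory equation in the space of lower triangular matrices.
As long as $\|P-I\|\le1/3$, we have $Q_{j,j+1}\in[1/2,2]$ and $\|\dot P\|\le4(\Lambda+3)/3\le M/3$.
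So the solution exists and satisfies $\|P-I\|\le1/3$ on all of $W'$.
Substituting $w=P\psi$ and using \eqref{eq:polya}, we find $\dot\psi=Q(P)\psi$, that is,
$$\dot\psi_j=Q_{j,j+1}\psi_{j+1}\quad(j<\nu),\qquad\dot\psi_\nu=0 .$$
The coefficients are continuous, so $\psi$ is continuously differentiable.

By Rolle's theorem and downward induction on $j$, each $\psi_j$ either vanishes identically or has at most $\nu-j$ zeros in $W'$.
Consequently, for $j<\nu$, the interval $W'$ splits into at most $\nu$ intervals on which $\psi_j$ is monotone, and
\begin{equation}\label{eq:variation}
\int_{\{t\in W':\,|\psi_j|\le\theta\}}|\dot\psi_j|\,dt\le2\nu\theta\quad\text{for all }\theta>0 .
\end{equation}
Put $\theta_j:=\frac32\tau(4\nu^2/b')^{j-1}$ and, for $j<\nu$,
$$E_j:=\{t\in W':|\psi_j(t)|\le\theta_j,\ |\psi_{j+1}(t)|>\theta_{j+1}\}.$$
On $E_j$ we have $|\dot\psi_j|\ge\theta_{j+1}/2$.
By \eqref{eq:variation}, the measure of $E_j$ is at most $4\nu\theta_j/\theta_{j+1}=b'/\nu$.
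Hence the $\nu-1$ sets $E_j$ do not cover $E$, and we can choose $t^*\in E$ outside all of them.
At this time $|\psi_1|=|w_1|/P_{1,1}\le\theta_1$, and then $|\psi_j|\le\theta_j$ for each $j$ in turn.
Since $P$ is lower triangular with $\|P\|\le4/3$ and the $\theta_j$ increase,
$$|w_j(t^*)|\le\tfrac43\theta_j=2\tau(4\nu^2M/b)^{j-1}.$$
Thus $\wn{w(t^*)}{b}\le c_\nu\tau$.
\hfill$\blacksquare$

\medskip
\noindent{\it Proof of Lemma \ref{lem:analytic}:}
We use the following facts about sets and functions definable in the o-minimal structure $\R_{\rm an}$ \cite{Dries96}.
Bounded subanalytic sets, and the restrictions to them of analytic functions on the whole space, are definable.
Anything described by a first-order formula in definable data is definable, including the tangent bundle of a definable submanifold.
Finally, the domain of a definable function is a finite union of definable embedded $C^2$ submanifolds, on each of which the function is $C^2$.

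Call a set {\em visited} if the given solution $X(\cdot)$ lies in it for a set of times of positive measure.
Since $Z$ is visited, it contains a visited definable embedded $C^2$ submanifold.
Let $Y$ be one of least dimension.
Almost every $t$ with $X(t)\in Y$ is an accumulation point of such times and a point at which the differential equation holds.
At such a time, $\dot X(t)$ lies in the tangent space $T_{X(t)}Y$.
Hence the definable set
$$Y_1:=\{X\in Y:F_0(X)+F_1(X)u\in T_XY\text{ for some }u\in\UU\}$$
is visited.

For $X\in Y_1$, the values of $u$ in this condition form a nonempty compact set.
Let $\kappa(X)$ be the least of them; the function $\kappa$ is definable.
It follows that $Y_1$ contains a visited definable embedded $C^2$ submanifold $Y_2$ on which $\kappa$ is $C^2$.
By minimality, $\dim Y_2=\dim Y$, so the two manifolds have the same tangent spaces along $Y_2$.
Thus $F_0+F_1\kappa$ is a $C^1$ vector field tangent to $Y_2$.
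Any of its local integral curves stays in $Y_2\subset Z$ and is a solution with the continuous input $\kappa(X(t))$.
\hfill$\blacksquare$

\end{document}
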